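\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Wd}{\mathsf{W}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Quadratic Separation between DDIM and DDPM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In practice, the deterministic DDIM sampler needs far fewer steps than the stochastic DDPM sampler. Jiao, Zhou and Li proved that DDPM needs only $\widetilde O(\sqrt d)$ steps under a mild smoothness condition, and asked where the advantage of DDIM comes from.

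We prove that the advantage can be quadratic. We construct a Gaussian mixture in dimension $d+O(\log d)$ on which, with exact scores, $T$ steps of plain DDIM have transport error $\widetilde O(\sqrt d/T)+o(1)$. On the same target DDPM has error $\widetilde\Omega(\sqrt{d/T})$ for every schedule, even one tuned to the target. This holds for all $T$ from polylogarithmic to nearly linear in $d$. In total variation, with one final noising step allowed to both samplers, DDIM needs $\widetilde O(\sqrt d)$ steps and DDPM needs $\widetilde\Omega(d)$. More generally, the sampler with stochasticity parameter $\eta$ has error $\widetilde\Omega(\eta\sqrt{d/T})$. The cause is a phase transition of the posterior. DDIM crosses it with a delay of $\widetilde O(1/T)$, whereas injected noise causes a delay of $\widetilde\Omega(\eta/\sqrt T)$ that is never made up.
\end{abstract}

\section{Introduction}

A diffusion model corrupts data with Gaussian noise, and generates samples by undoing the corruption in $T$ steps, each of which evaluates a score function once. There are two standard ways to take these steps:
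\begin{itemize}
\item[(1)] DDPM \citep{ho2020} discretizes a stochastic differential equation and draws fresh noise in every step;
\item[(2)] DDIM \citep{song2021} discretizes an ordinary differential equation and uses no randomness after the initialization.
\end{itemize}
They are the endpoints $\eta=1$ and $\eta=0$ of a family of samplers, all of which become exact as $T\to\infty$. For small $T$, however, \citet{song2021} observed that sample quality deteriorates as $\eta$ grows.

Theory has not accounted for this gap. For general targets on $\R^d$, DDPM needs at most $\widetilde O(d)$ steps \citep{benton2024,liyan2025}.\footnote{We write $f\lesssim g$ or $f=O(g)$ for $|f|\le Cg$ with a universal constant $C$, and $f\asymp g$ if also $g\lesssim f$. A tilde hides powers of $\log d$.} For Lipschitz scores, an ODE sampler with Langevin corrections needs $\widetilde O(\sqrt d)$ steps \citep{chen2023}, which seemed to favor deterministic methods. \citet{jiao2025} removed this evidence. They showed that DDPM also needs only $\widetilde O(\sqrt d)$ steps when a non-uniform Lipschitz constant of the score is polylogarithmic, conjectured that this constant is always polylogarithmic, and left the advantage of DDIM as an open question. For Gaussian targets, DDIM is known to improve the leading error coefficient \citep{hurault2026}, but both samplers have order one.

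The conjecture has since been refuted by targets built from exponentially large codebooks \citep{gao2026,wang2026}. Such targets also give an $\widetilde\Omega(\sqrt d)$ query lower bound \citep{xun2026}. This bound is attained on random codebooks by an algorithm that searches for the critical noise level \citep{chenwang2026}. It is attained on general targets by samplers that combine adaptive step sizes, high-order prediction and rejection sampling \citep{chen2026,wang2026}. These upper bounds concern new algorithms, and the lower bounds rely on a tolerance for score errors. They leave the original question open:
\begin{itemize}
\item[] \emph{Given the same target and the same exact scores, can DDIM be faster than DDPM by a power of the dimension, however the schedule of DDPM is chosen?}
\end{itemize}

\paragraph{Main contributions.} The answer is yes. Section~\ref{sec:theory} contains the precise version of the following statement.

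\begin{theorem*}[Informal]
There is a mixture of unit-covariance Gaussians in dimension $d+O(\log d)$ on which, with exact scores, the transport error after $T$ steps is
\[
\widetilde O\Big(\frac{\sqrt d}{T}\Big)+o(1)\quad\text{for DDIM},\qquad\qquad
\widetilde\Omega\Big(\eta\sqrt{\frac dT}\Big)\quad\text{for stochasticity $\eta$ and any schedule}.
\]
Up to logarithmic factors, the lower bound holds whenever $\eta^{-2}\le T\le\eta^2d$.
\end{theorem*}

The theorem has three consequences.
\begin{enumerate}
\item {\bf $\sqrt d$ steps versus $d$ steps.} DDIM reaches a small constant error in $\widetilde O(\sqrt d)$ steps, and DDPM needs $\widetilde\Omega(d)$. To our knowledge this is the first polynomial separation between the two samplers. The gap is already present at polylogarithmic step counts: DDPM needs about $T^2$ steps to match $T$ steps of DDIM.
\item {\bf DDIM crosses a phase transition on a fixed grid.} On codebooks, the Jacobian of the score reaches order $d$ along typical trajectories \citep{gao2026}, and adaptive samplers shrink their steps to about $1/d$ there. We show that on random spherical codebooks DDIM needs no such refinement. It passes the singularity with a delay of $O(\log d)$ steps.
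\item {\bf The cost of noise.} The samplers of \citet{chen2026} and \citet{wang2026} use $\widetilde O(\sqrt d+\eta^2d)$ queries, in our normalization of $\eta$. We prove that, within the DDIM--DDPM family, the term $\eta^2d$ is necessary even with exact scores.
\end{enumerate}

\paragraph{Paper organization.} Section~\ref{sec:prelim} defines the samplers, and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} derives the first two theorems from six lemmas. The appendix proves these lemmas and the remaining results.

\section{Preliminary}\label{sec:prelim}

\paragraph{The forward process.} For $X_0\sim\pdata$, an independent standard Gaussian $G$, and a \emph{level} $r\in[0,1]$, let $p_r$ be the law of $rX_0+\sqrt{1-r^2}\,G$. In the usual notation, $r=\sqrt{\overline\alpha_t}$. A \emph{schedule} is a deterministic sequence $0\le r_0<\dots<r_T\le1$, indexed in the order of generation. Writing $r_k=\sin\vartheta_k$ with $\vartheta_k\in[0,\pi/2]$, its \emph{mesh} is the largest of $\vartheta_0$, $\pi/2-\vartheta_T$ and the increments $\vartheta_{k+1}-\vartheta_k$. The cosine schedule $\vartheta_k=\pi k/(2T)$ has mesh $\pi/(2T)$.

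\paragraph{Score functions.} All scores in this paper are exact. We also use the denoiser $D_r(y)=\E[X_0\mid rX_0+\sqrt{1-r^2}\,G=y]$, which satisfies $rD_r(y)=y+(1-r^2)\nabla\log p_r(y)$.

\paragraph{The samplers.} Let $Y_0,\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors, and let $\alpha_k=r_k^2/r_{k+1}^2$. The sampler of \citet{song2021} with stochasticity $\eta\in[0,1]$ is
\begin{equation}\label{eq:sampler}
Y_{k+1}=r_{k+1}D_{r_k}(Y_k)+\sqrt{\frac{1-r_{k+1}^2-\sigma_k^2}{1-r_k^2}}\,\big(Y_k-r_kD_{r_k}(Y_k)\big)+\sigma_k\xi_k,\qquad
\sigma_k^2=\eta^2\,\frac{1-r_{k+1}^2}{1-r_k^2}\,(1-\alpha_k).
\end{equation}
It is DDIM for $\eta=0$ and DDPM for $\eta=1$. Under the name $\eta=1$ we also include the two other versions of DDPM considered by \citet{jiao2025}:
\begin{equation}\label{eq:ddpm}
Y_{k+1}=\alpha_k^{-1/2}\big(Y_k+(1-\alpha_k)\nabla\log p_{r_k}(Y_k)\big)+\sigma_k\xi_k,\qquad \sigma_k^2=1-\alpha_k\quad\text{or}\quad\sigma_k^2=(1-\alpha_k)/\alpha_k.
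\end{equation}

Our targets are mixtures of Gaussians $\cN(\mu,I)$ over a random center $\mu$. For them, $p_r$ is the law of $r\mu+G$. With $m_r(y)=\E[\mu\mid r\mu+G=y]$ we have $D_r(y)=m_r(y)+r(y-rm_r(y))$, and every sampler above becomes
\begin{equation}\label{eq:form}
Y_{k+1}=c_kY_k+b_k\,m_{r_k}(Y_k)+\sigma_k\xi_k,\qquad b_k=r_{k+1}-c_kr_k.
\end{equation}
In \eqref{eq:ddpm}, $c_k=r_k/r_{k+1}$. In \eqref{eq:sampler}, $c_k=r_kr_{k+1}+\sqrt{(1-r_k^2)(1-r_{k+1}^2-\sigma_k^2)}$, which decreases from $\cos(\vartheta_{k+1}-\vartheta_k)$ to $r_k/r_{k+1}$ as $\eta$ goes from $0$ to $1$. In particular $b_k\le r_{k+1}(1-\alpha_k)$, and
\begin{equation}\label{eq:coef}
\frac{r_k}{r_{k+1}}\le c_k\le1,\qquad r_{k+1}-r_k\le b_k\le2(r_{k+1}-r_k),\qquad \sigma_k^2\ge\frac{\eta^2b_k}2\ \text{ if }r_{k+1}\le\frac34.
\end{equation}
Define the excess variance $\cE_k=(c_k^2+\sigma_k^2-1)_+$ and $\cE=\sum_k\cE_k$. It vanishes for \eqref{eq:sampler}, by Cauchy--Schwarz, and for the first choice in \eqref{eq:ddpm}. For the second choice, $\cE_k=(1-\alpha_k)^2/\alpha_k$.

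\paragraph{Notation.} Throughout, $\ell=\log d$, and $d$ exceeds a universal constant. The letters $c,C$ denote positive universal constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, and for vectors $O(\cdot)$ refers to this norm. We write $\Pi_k=\prod_{j<k}c_j$, and $p_Y$ for the law of $Y$.

\section{Main theory}\label{sec:main}

\subsection{Targets and assumptions}

We use the same measure of error for all samplers.

\begin{definition}[Transport error]
For $\delta\in(0,1)$, let $\Wd_\delta(P,P')$ be the infimum of all $\varepsilon\ge0$ for which some coupling $(X,Y)$ of $P$ and $P'$ satisfies $\mathbb P(\|X-Y\|>\varepsilon)\le\delta$.
\end{definition}
Our upper bounds have $\delta=o(1)$ and our lower bounds have $\delta=0.99$. The latter carry over to other distances. The $1$-Wasserstein distance is at least $0.99\,\Wd_{0.99}$, and $\Wd_{0.99}>0$ implies $\TV\ge0.99$.

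\begin{definition}[Codebook mixture]\label{def:code}
Given a \emph{critical level} $r_\star\in[1/4,1/2]$, let $H=\lceil(1+r_\star^2)^{d/2}\rceil$. Draw $u_1,\dots,u_H$ independently and uniformly from the unit sphere of $\R^d$, and set
$\pdata=\frac1H\sum_{i}\cN(\sqrt d\,u_i,I_d)$.
\end{definition}
The centers are drawn once and then held fixed. At the level $r_\star$ the posterior collapses onto a single center. \citet{biroli2024} studied this transition through the random energy model of \citet{derrida1981}.

A schedule that knows $r_\star$ can concentrate its steps there. To rule this out we combine codebooks of many sizes, as \citet{chen2026} and \citet{wang2026} do in their query lower bounds.

\begin{definition}[Labeled mixture]\label{def:label}
Let $n=\lceil\frac12\log_2d\rceil$ and $B=d^{12}$. Assign to the labels $z\in\{\pm1\}^n$ equally spaced critical levels from $1/4$ to $1/2$. For each $z$ draw a codebook $(u_{z,i})_{i\le H_z}$ as in Definition~\ref{def:code}, and set
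\[
\pdata=\frac1{2^n}\sum_z\frac1{H_z}\sum_{i}\cN\big((Bz,\sqrt d\,u_{z,i}),I_{n+d}\big).
\]
\end{definition}

The lower bounds use one condition on the schedule.

\begin{assumption}\label{ass}
The first level is at most $1/8$, the last level is at least $3/4$, and $\cE\le T^{-1/2}\ell^{-3}$.
\end{assumption}
The condition on $\cE$ matters only for the second choice in \eqref{eq:ddpm}. The schedules of \citet{jiao2025} have $\cE\lesssim T^{-1}\log^2T$, so they satisfy it once $T\ge\ell^7$.

\subsection{Theory}\label{sec:theory}

The results of this section hold with probability $1-O(d^{-1/20})$ over the centers, simultaneously for all the samplers and schedules that they mention. We begin with a single codebook.

\begin{theorem}[DDIM]\label{thm:ddim}
Let $\pdata$ be a codebook mixture. For every schedule of mesh $h\le\ell^{-6}$, the output of DDIM satisfies
\[
\Wd_{d^{-1/20}}(p_{Y_T},\pdata)\lesssim\sqrt d\,h\,\ell+d^{-1/10}.
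\]
\end{theorem}

\begin{theorem}[Stochastic samplers]\label{thm:ddpm}
Let $\pdata$ be a codebook mixture, $\eta\in(0,1]$, and $\ell^4/\eta^2\le T\le\eta^2d/\ell^8$. Suppose that Assumption~\ref{ass} holds and that the levels in $[1/8,3/4]$ are at least $1/(10T)$ apart. Then the sampler with stochasticity $\eta$ satisfies
\[
\Wd_{0.99}(p_{Y_T},p_{r_T})\ge\frac{\eta}{20\,\ell^2}\sqrt{\frac dT}.
\]
\end{theorem}

Both theorems apply to the cosine schedule. Our main theorem removes the spacing condition, and shows that the rate of DDIM is sharp.

\begin{theorem}[Separation for all schedules]\label{thm:main}
Let $\pdata$ be the labeled mixture.
\begin{itemize}
\item[(a)] If $T\ge\ell^8$, then DDIM with the schedule $\vartheta_k=\frac\pi2d^{-15(1-k/T)}$ satisfies
\[
\Wd_{d^{-1/20}}(p_{Y_T},\pdata)\lesssim\frac{\sqrt d\,\ell^2}{T}+d^{-1/10}.
\]
\item[(b)] Let $\eta\in(0,1]$ and $\ell^4/\eta^2\le T\le\eta^2d/\ell^8$. Take any schedule with at most $T$ steps that satisfies Assumption~\ref{ass}, and let $\bar r$ be its last level. The output $Y$ of the sampler with stochasticity $\eta$ satisfies
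\[
\Wd_{0.99}(p_Y,p_{\bar r})\ge\frac{\eta}{20\,\ell^2}\sqrt{\frac dT}.
\]
\item[(c)] If $\eta=0$ and $\ell^3\le T\le\sqrt d/\ell^3$, then every such schedule has $\Wd_{0.99}(p_Y,p_{\bar r})\ge\sqrt d/(20\,T\ell)$.
\end{itemize}
\end{theorem}

The separation persists in total variation for an early-stopped target $p_{\bar r}$. By \emph{re-noising} we mean running a sampler to level $1$, and returning $\bar rY+\sqrt{1-\bar r^2}\,\xi$ with a fresh standard Gaussian $\xi$.

\begin{corollary}\label{cor}
Let $\pdata$ be the labeled mixture and $\bar r\in[3/4,1)$. The re-noised output of DDIM in Theorem~\ref{thm:main}(a) is within total variation distance
$C(1-\bar r)^{-1/2}\big(\sqrt d\,\ell^2/T+d^{-1/20}\big)$ of $p_{\bar r}$. Every sampler in Theorem~\ref{thm:main}(b) is at distance at least $0.99$ from $p_{\bar r}$, whether it stops at level $\bar r$ or is re-noised.
\end{corollary}

For $\eta=1$, the bound of $d/\ell^8$ steps matches the general upper bound of \citet{liyan2025} up to logarithmic factors.

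\begin{remark}
The upper bounds concern the targets above and are not worst-case guarantees for DDIM. We make no claim about the total variation error of DDIM without re-noising. The powers of $\ell$ have not been optimized.
\end{remark}

\section{Analysis}\label{sec:analysis}

We first describe the mechanism informally. Near the critical level, the posterior consists of a smooth bulk and a few leading centers. DDIM drifts toward the first leader, which raises its weight and strengthens the drift. This feedback is monotone, so discretization can only delay it slightly. In a stochastic sampler, the noise of one step replaces the leaders, unless one of them has weight of order $\eta^2$. At level $r_\star+\Delta$, such a leader appears with probability about $\Delta/\eta^2$ per step. Only about $T\Delta$ steps lie between $r_\star$ and $r_\star+\Delta$, so the sampler stays in the bulk until $\Delta\approx\eta/\sqrt T$. The proof has four steps.

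\paragraph{Step 1. splitting the posterior into leaders and bulk.}
For a codebook mixture, $m_r(y)=\sqrt d\,g(r\sqrt d\,y)$, where
\[
g(y)=\sum_iw_iu_i,\qquad w_i=\frac{e^{\ip y{u_i}}}{\sum_je^{\ip y{u_j}}}.
\]
The \emph{height} of $u_i$ in a unit direction $\omega$ is $t_i=\ip\omega{u_i}$. For a fixed $\omega$ it has density $f(t)\propto(1-t^2)^{(d-3)/2}$. Let $\bar F(t)=\int_t^1f$ and $\lambda(t)=-(\log f)'(t)=(d-3)t/(1-t^2)$. Define $M,t_\star,t_\circ,\beta_\circ,\beta_-$ by
\[
M=d^{20},\qquad t_\star=\frac{r_\star}{\sqrt{1+r_\star^2}},\qquad H\bar F(t_\circ)=M,\qquad\beta_\circ=\lambda(t_\circ),\qquad\beta_-=\beta_\circ-\ell\sqrt d.
\]
The \emph{leaders} in direction $\omega$ are $\cL(\omega)=\{i:t_i\ge t_\circ\}$. The remaining centers are described by the deterministic functions
\[
Z(\beta)=H\int_{-1}^{t_\circ}e^{\beta t}f(t)\,\mathrm dt,\qquad\tau(\beta)=\frac{Z'(\beta)}{Z(\beta)},\qquad Q(\beta)=\frac{e^{-\beta t_\circ}Z(\beta)}M.
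\]

\begin{lemma}\label{lem:bulk}
The following estimates hold.
\begin{itemize}
\item[(a)] $0<t_\star-t_\circ\lesssim\ell/d$, so that $0.24\le t_\circ\le1/\sqrt5$. Also $\beta_\circ=dr_\star\sqrt{1+r_\star^2}+O(\ell)$ and $Hf(t_\circ)\asymp Md$.
\item[(b)] For $\beta\ge0$ we have $0\le\tau'(\beta)\le\frac1{d-3}$, $-e^{-cd}\le\tau(\beta)\le t_\circ$, and $\tau(\beta)=\min\{\lambda^{-1}(\beta),t_\circ\}+O(d^{-1/2})$. In particular, $t_\circ-\tau(\beta)\lesssim\ell/\sqrt d$ for $\beta\ge\beta_-$.
\item[(c)] $Q$ is decreasing, $Q(\beta_\circ)\lesssim\sqrt d$, $\log Q(\beta_-)\asymp\ell^2$ with $Q(\beta_-)>1$, and $Q(\beta_\circ+\varepsilon d)\gtrsim1/\varepsilon$ for $d^{-1/2}\le\varepsilon\le10$.
\end{itemize}
\end{lemma}

The next lemma holds in all directions at once. It therefore applies along trajectories that depend on the codebook.

\begin{lemma}\label{lem:regular}
With probability $1-e^{-cd}$ the codebook is \emph{regular}, in the following sense. First, $\ip{u_i}{u_j}\le0.9$ for $i\ne j$. Second, for every unit vector $\omega$, every $t\le t_\circ$ and every $\beta\in[0,10d]$,
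\begin{gather}
\#\{i:t_i\ge t\}\le2H\bar F(t),\qquad\sum_{i\notin\cL(\omega)}e^{\beta t_i}=\big(1+O(d^{-8})\big)Z(\beta),\label{eq:count}\\
g(\beta\omega)=\sum_{i\in\cL(\omega)}w_iu_i+(1-W)\tau(\beta)\,\omega+O(d^{-8}),\qquad\text{where }W=\sum_{i\in\cL(\omega)}w_i.\label{eq:split}
\end{gather}
In particular, $|\cL(\omega)|\le2M$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:bulk}.

\paragraph{Step 2. tracking DDIM through the transition.}
By \eqref{eq:split}, the bulk changes the length of the iterate but essentially not its direction. The ranking of the centers seen by DDIM is thus decided by the initial direction.

\begin{lemma}\label{lem:typical}
Fix a unit vector $\omega$ and order the centers so that $t_1\ge t_2\ge\cdots$. Put $J=d^{21}$, $v_i=u_i-t_i\omega$ and $\theta_i=e^{-\beta_-(t_1-t_i)}$. With probability $1-O(d^{-1/10})$ over the codebook, $\omega$ is \emph{typical}, in the following sense.
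\begin{itemize}
\item[(a)] $e^{\beta_\circ(t_1-t_\circ)}\gtrsim M/\ell$, $\ |t_i-t_\circ|\lesssim\ell/d$ for $i\le J$, and $t_\circ-t_i\ge c(\log i)/d$ for $i>J$.
\item[(b)] $\theta_2\le1-d^{-1/10}$, and $\theta_i\lesssim\ell/i$ for $i\le J$.
\item[(c)] $|\ip{v_i}{v_j}|\lesssim\sqrt{\log(di)/d}$ for all $j\le J$ and $i\ne j$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ddim}
Let the codebook be regular, let $\omega$ be typical, and let $x_0=\rho_0\omega$ with $\rho_0\in[0.9,1.1]$. There is a point $x^\dagger$, depending only on the codebook and $x_0$, with the following property. Let $h\le\ell^{-5}$. Let $s_k\ge0$ be increasing and $q_k\ge0$ nondecreasing, with $s_0$, $h_k:=s_{k+1}-s_k$, $|s_T-1|$ and $|q_k-s_k|$ all at most $h$. If
\[
x_{k+1}=x_k+h_kg_k,\qquad\|g_k-g(dq_kx_k)\|\le d^{-3},
\]
then $\|x_T-x^\dagger\|\lesssim h\ell+d^{-3/5}$.
\end{lemma}
The proofs are in Appendices~\ref{app:typical} and~\ref{app:ddim}.

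\paragraph{Step 3. showing that noise delays the transition.}
We measure how far the leaders stand out by the potential
\[
\Psi(x)=\sum_i\psi\Big(\frac{\ip x{u_i}}{\|x\|}\Big),\qquad\psi(t)=e^{\kappa(t-t_\circ)}\mathbf 1\{t\ge t_\circ\},\qquad\kappa=\Big(1-\frac1\ell\Big)\beta_\circ.
\]
Since $f$ is log-concave, the average of $\Psi$ over a uniform direction is
\begin{equation}\label{eq:mean}
H\int\psi f\le\frac{Hf(t_\circ)}{\beta_\circ-\kappa}\lesssim M\ell.
\end{equation}
A noisy step contracts $\Psi$ and then adds at most this order of magnitude, however long the step is.

\begin{lemma}\label{lem:step}
Let the codebook be regular. There is a universal constant $c_*>0$ such that the following holds. Let $\omega$ be a unit vector, $A\in[0,4]$, $\sigma\in(0,2]$ and $\|e\|\le c_*\sigma^2/\ell$. Put $y=A\omega+e$ and $x'=y+\sigma\xi/\sqrt d$, with $\xi\sim\cN(0,I_d)$. Then for an event $E$ of probability at least $1-e^{-cd}$,
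\[
\E[\Psi(x')\mathbf 1_E]\le e^{-c_*d\sigma^2/\ell}\,\Psi(\omega)+CM\ell.
\]
Moreover, the centers outside $\cL(y/\|y\|)$ contribute at most $CM\ell$ to $\E\Psi(x')$.
\end{lemma}

\begin{lemma}\label{lem:lag}
Let the codebook be regular and $\ell^2/\sqrt d\le\Delta\le\ell^{-4}$. Take the coefficients of a sampler with stochasticity $\eta$, where $T\le d$, $r_0\le1/8$, $r_T\ge3/4$ and $\cE\le\Delta/\ell$. Let
\[
x_{k+1}=c_kx_k+b_kg_k+\sigma_k\xi_k/\sqrt d,\qquad\|g_k\|\le1,\qquad\|g_k-g(dr_kx_k)\|\le d^{-3},
\]
where $g_k$ is a function of $\xi_0,\dots,\xi_{k-1}$. Let $x_0$ be fixed, with $0.9\le\|x_0\|^2\le1+3\Delta/\ell$ and $\Psi(x_0)\le Md^2$. Suppose that either
\begin{itemize}
\item[(i)] $N\Delta\le\eta^2\ell^{-7/2}$, where $N=1+\sum_{k:\,r_k\le r_\star+\Delta}e^{-(r_\star-r_k)/\Delta}$; or
\item[(ii)] $\eta=0$ and no level lies in $[r_\star-\Delta,r_\star+\Delta]$.
\end{itemize}
Then, with probability $1-O(\ell^{-1/2})$, we have $\max_i\ip{x_T}{u_i}\le r_T-\Delta/10$.
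\end{lemma}
The proofs are in Appendices~\ref{app:step} and~\ref{app:lag}.

\paragraph{Step 4. deriving Theorems~\ref{thm:ddim} and~\ref{thm:ddpm}.}
For DDIM, $c_k=\cos(\vartheta_{k+1}-\vartheta_k)$, so $1-h\le\Pi_k\le1$. Put
\begin{equation}\label{eq:rescale}
x_k=\frac{Y_k}{\sqrt d\,\Pi_k},\qquad s_k=\frac{r_k}{\Pi_k},\qquad q_k=r_k\Pi_k.
\end{equation}
Then \eqref{eq:form} reads $x_{k+1}=x_k+(s_{k+1}-s_k)g(dq_kx_k)$. Also $q_{k+1}-q_k=\Pi_k\cos\vartheta_{k+1}\sin(\vartheta_{k+1}-\vartheta_k)\ge0$, so $s_k$ and $q_k$ meet the conditions of Lemma~\ref{lem:ddim} with $Ch$ in place of $h$. The other hypotheses of that lemma fail with probability $O(d^{-1/10})$ over the codebook and $Y_0$. By Markov's inequality, for all but an $O(d^{-1/20})$ fraction of codebooks they fail with probability at most $d^{-1/20}$ over $Y_0$. When they hold,
\begin{equation}\label{eq:close}
\|Y_T-\sqrt d\,x^\dagger\|\lesssim\sqrt d\,h\ell+d^{-1/10}\qquad\text{for every schedule of mesh }h\le\ell^{-6}.
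\end{equation}
The field $m_r$ is smooth, bounded and Lipschitz in space. So as $h\to0$, the output $Y_T$ converges to the value $X$ at $r=1$ of the solution of $\mathrm dY/\mathrm dr=m_r(Y)$ started from $Y_0$. The law of $r\mu+G$ satisfies $\partial_rp_r=-\nabla\cdot(p_rm_r)$, hence $X\sim\pdata$. Letting $h\to0$ in \eqref{eq:close} gives $\|X-\sqrt d\,x^\dagger\|\lesssim d^{-1/10}$. The coupling $(X,Y_T)$ proves Theorem~\ref{thm:ddim}.

For Theorem~\ref{thm:ddpm}, take $x_k=Y_k/\sqrt d$ and $\Delta=\eta/(\sqrt T\ell^2)$. The range of $T$ gives
\begin{equation}\label{eq:delta}
\ell^2/\sqrt d\le\Delta\le\ell^{-4},\qquad T\Delta\ge1,\qquad T\Delta^2=\eta^2/\ell^4.
\end{equation}
Assumption~\ref{ass} gives $\cE\le\Delta/\ell$, because $\cE=0$ unless $\eta=1$. The spacing condition gives $N\lesssim T\Delta$, so (i) holds. By \eqref{eq:mean} and Gaussian concentration, $x_0$ meets the conditions of Lemma~\ref{lem:lag} with probability $1-O(1/d)$. Consider the $1$-Lipschitz function $\Phi(y)=\max_i\ip y{u_i}$. With probability $1-O(\ell^{-1/2})$ we have $\Phi(Y_T)\le\sqrt d\,(r_T-\Delta/10)$. A sample $X\sim p_{r_T}$ has $\Phi(X)\ge\sqrt d\,r_T-\ell$ with probability at least $1-1/d$, as its own center shows. Under any coupling, therefore, $\|X-Y_T\|>\sqrt d\,\Delta/20$ with probability $1-O(\ell^{-1/2})$. This proves Theorem~\ref{thm:ddpm}.

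Theorem~\ref{thm:main} and Corollary~\ref{cor} follow from the same lemmas once the label is decoupled from the other coordinates; see Appendix~\ref{app:main}.

\section{Discussion}

DDIM and DDPM have the same marginals in continuous time, but they respond differently to discretization at a phase transition of the posterior. The deterministic flow selects its center in advance, and a coarse grid barely delays it. The stochastic flow finds its center by repeated trials, and a grid allows only one trial per step. On our targets this changes the number of steps from $\sqrt d$ to $d$.

Several questions remain. We have not proved upper bounds that match Theorem~\ref{thm:ddpm} for $0<\eta<1$, or for $\eta=1$ and $T\ll d$. We do not know whether DDIM has sublinear complexity in transport error on every target. Finally, our targets have exponentially many components and our scores are exact. Whether the same mechanism operates in trained networks is an empirical question.

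\appendix

\section{Proof of Lemmas~\ref{lem:bulk} and~\ref{lem:regular}}\label{app:bulk}

\paragraph{Proof of Lemma~\ref{lem:bulk}.}
We have $\lambda'\ge d-3$ on $(-1,1)$, and $\lambda'\lesssim d$ on $[0,0.9]$. Hence the hazard rate $f/\bar F$ is increasing. Integrating $f(t+x)/f(t)=e^{-\lambda(t)x-O(dx^2)}$ gives
\begin{equation}\label{eq:hazard}
f(t)/\bar F(t)=\lambda(t)+O(1)\asymp d\qquad\text{on }[0.1,0.8].
\end{equation}
The normalizing constant of $f$ is of order $\sqrt d$, and $1-t_\star^2=1/(1+r_\star^2)$. So $Hf(t_\star)\asymp\sqrt d$ and $H\bar F(t_\star)\asymp d^{-1/2}$. With \eqref{eq:hazard} this proves (a).

The numbers $\tau(\beta)$ and $\tau'(\beta)$ are the mean and variance of the density proportional to $e^{\beta t}f(t)$ on $[-1,t_\circ]$. This density is $(d-3)$-strongly log-concave, with mode $\min\{\lambda^{-1}(\beta),t_\circ\}$. Its second moment about the mode is therefore at most $1/(d-3)$. Since also $\tau(0)\ge-2M/H$, we obtain (b).

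Finally, $Q(\beta)$ equals $Hf(t_\circ)/M\asymp d$ times $\int_0^{1+t_\circ}e^{-\beta x}f(t_\circ-x)/f(t_\circ)\,\mathrm dx$. So $Q$ is decreasing, and
\[
d\int_0^{0.1}e^{(\beta_\circ-\beta)x-Cdx^2}\,\mathrm dx\lesssim Q(\beta)\lesssim d\int_0^\infty e^{(\beta_\circ-\beta)x-(d-3)x^2/2}\,\mathrm dx.
\]
These Gaussian integrals give (c).\qed

\paragraph{Proof of Lemma~\ref{lem:regular}.}
The bound on $\ip{u_i}{u_j}$ follows from a union bound, since $H^2\bar F(0.9)\lesssim\sqrt d\,(1.25\sqrt{0.19})^d$.

We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{boucheron2005}. Let $P_H$ be the empirical measure of $H$ independent samples from $P$, and consider a class of sets with shatter coefficient $\mathbb S$. Each of the following holds for all sets $S$ in the class with probability at least $1-\delta$:
\[
P(S)-P_H(S)\le2\sqrt{P(S)\,V/H},\qquad P_H(S)-P(S)\le2\sqrt{P_H(S)\,V/H},\qquad V=\log\frac{4\,\mathbb S(2H)}\delta.
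\]
Intersections of two closed half-spaces have $\mathbb S(2H)\le(2H+1)^{2(d+1)}$. With $\delta=e^{-d}$ we get $V\lesssim d^2$, and so
$H|P_H(S)-P(S)|\lesssim d\sqrt{HP(S)}+d^2$.
Let $S=S'\cap\{u:\ip\omega u\ge t\}$, where $S'$ is a half-space and $t\le t_\circ$. As $H\bar F(t)\ge d^{20}$, the number of centers in $S$ is within $O(d^{-9}H\bar F(t))$ of $HP(S)$. This proves the first part of \eqref{eq:count}.

Now write $e^{\beta t}\mathbf 1\{t<t_\circ\}=e^{\beta\min\{t,t_\circ\}}-e^{\beta t_\circ}\mathbf 1\{t\ge t_\circ\}$. The first term is a positive mixture of indicators $\mathbf 1\{t\ge s\}$ with $s\le t_\circ$. Hence the sum of $e^{\beta t_i}$ over the non-leaders in $S'$ differs from the corresponding integral against $HP$ by $O(d^{-9})(Z(\beta)+Me^{\beta t_\circ})$. This is $O(d^{-9}Z(\beta))$, because $Q(\beta)\gtrsim1$. Taking $S'$ to contain the whole sphere proves the second part of \eqref{eq:count}. Next take $S'=\{u:\ip vu\ge s\}$ for a unit vector $v$, and integrate over $s\in[-1,1]$. By rotational symmetry,
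$\sum_{i\notin\cL(\omega)}e^{\beta t_i}\ip v{u_i}=Z(\beta)\big(\tau(\beta)\ip v\omega+O(d^{-9})\big)$
uniformly in $v$. This gives \eqref{eq:split}.\qed

\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

The numbers $\Gamma_i=H\bar F(t_i)$ are the order statistics of $H$ independent uniform points in $[0,H]$, and $\Gamma_1/\Gamma_2$ is uniform on $[0,1]$. Together with Chernoff bounds, this shows that with probability $1-O(d^{-1/10})$,
\[
1/d\le\Gamma_1\le\ell,\qquad\Gamma_1/\Gamma_2\le1-2d^{-1/10},\qquad i/2\le\Gamma_i\le2i\ \text{ for all }i\ge C\ell.
\]
For $i\le J$, \eqref{eq:hazard} then gives $|t_i-t_\circ|\lesssim\ell/d$ and $\log(M/\Gamma_i)=\beta_\circ(t_i-t_\circ)+O(\ell^2/d)$. Consequently $\theta_i=(1+O(\ell^2/\sqrt d))\,\Gamma_1/\Gamma_i$. For $i>J$, monotonicity of the hazard rate gives $Cd(t_\circ-t_i)\ge\log(\Gamma_i/M)\ge\frac1{22}\log i$. This proves (a) and (b).

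Given the heights, the directions of the $v_i$ are independent and uniform in $\omega^\perp$. So $\mathbb P(|\ip{v_i}{v_j}|>x)\le2e^{-(d-1)x^2/2}$, and a union bound proves (c).\qed

\section{Proof of Lemma~\ref{lem:ddim}}\label{app:ddim}

\paragraph{The point $x^\dagger$.}
Let $\rho$ solve $\rho'(s)=\tau(ds\rho(s))$ with $\rho(0)=\rho_0$. Put $\beta(s)=ds\rho(s)$, and $\beta(s)=0$ for $s<0$. By Lemma~\ref{lem:bulk}, on $[0,1]$ we have $0.89\le\rho\le1.55$ and $\beta'\asymp d$. Define $s_-,s_\circ\in[0.1,0.7]$ by $\beta(s_-)=\beta_-$ and $\beta(s_\circ)=\beta_\circ$; then $s_\circ-s_-\lesssim\ell/\sqrt d$. The function $\phi(\beta)=e^{\beta t_1}/Z(\beta)=e^{\beta(t_1-t_\circ)}/(MQ(\beta))$ is increasing. Lemmas~\ref{lem:bulk}(c) and~\ref{lem:typical}(a) give
\begin{equation}\label{eq:phi}
e^{-C\ell^2}\le\phi(\beta_-)\le e^{-c\ell^2},\qquad\phi(\beta_\circ)\gtrsim\frac1{\ell\sqrt d}.
\end{equation}
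Let $\Lambda=ds_\circ\|v_1\|^2\asymp d$ and $I(s)=\Lambda\int_0^s\phi(\beta(s'))\,\mathrm ds'$. Define $s^\dagger$ and $x^\dagger$ by
\[
I(s^\dagger)=1,\qquad x^\dagger=\rho(s^\dagger)\,\omega+(1-s^\dagger)\,u_1.
\]
By \eqref{eq:phi}, $I(s_-)\le1/d$ and $s_-<s^\dagger\le s_-+C\ell/\sqrt d$. Since $I$ is increasing and convex, for $0<\epsilon\le1/8$ we have
\begin{equation}\label{eq:convex}
I(s)\ge1-4\epsilon\ \Rightarrow\ s\ge s^\dagger-\frac{C\epsilon\ell}{\sqrt d},\qquad\quad I(s)\le1+4\epsilon\ \Rightarrow\ s\le s^\dagger+\frac{C\epsilon\ell}{\sqrt d}.
\end{equation}
We will use $\epsilon=d^{-1/6}+h\ell^3$, for which $\epsilon\ell/\sqrt d\le h+d^{-3/5}$.

\paragraph{The first leader stays ahead.}
Let $\omega_k=x_k/\|x_k\|$ and $\beta_k=dq_k\|x_k\|$. Call $k$ \emph{active} if $\beta_k\ge\beta_-$. For an active $k$, \eqref{eq:split} gives $\ip{g_k}{\omega_k}>0$, so $k+1$ is active too. Let $w_{i,k}$ be the weight of $u_i$ in $g(dq_kx_k)$ if $k$ is active and $i\in\cL(\omega_k)$, and let $w_{i,k}=0$ otherwise. Put $W_k=\sum_iw_{i,k}$ and $\nu_k=(1-W_k)\tau(\beta_k)/\|x_k\|$. Define
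\[
a_{i,0}=0,\qquad a_{i,k+1}=(1+h_k\nu_k)a_{i,k}+h_kw_{i,k},\qquad a_k=a_{1,k}.
\]
Let $K$ be the first index with $a_k>d^{-4/5}$ or $s_k>\bar s:=s_\circ+\ell^2(h+d^{-1/2})$. Write $x_k=\rho_k\omega+e_k$ with $e_k\perp\omega$. We claim that for $k\le K$,
\begin{equation}\label{eq:inv}
\rho_k\ge0.8,\qquad e_k=\sum_{i}a_{i,k}v_i+O(d^{-3}),\qquad 0\le a_{i,k}\le(1+d^{-1/5})\,\theta_ia_k\mathbf 1\{i\le J\}.
\end{equation}
By Lemma~\ref{lem:typical}, $\sum_{i\le J}\theta_i\lesssim\ell^2$ and $\sum_{i\le J}\theta_i^2\lesssim\ell$. So \eqref{eq:inv} implies, for every $i$,
\begin{equation}\label{eq:inner}
\|e_k\|\lesssim\sqrt\ell\,a_k+d^{-3},\qquad\ip{x_k}{u_i}=\rho_kt_i+a_{i,k}\|v_i\|^2+O\Big(\ell^2a_k\sqrt{\frac{\log(di)}d}+d^{-3}\Big).
\end{equation}

To prove \eqref{eq:inv}, suppose that it holds up to some $k<K$. Then $a_k\le d^{-4/5}$ and $\|x_k\|-\rho_k\le d^{-3/2}$. By \eqref{eq:inner} and Lemma~\ref{lem:typical}(a), $1\in\cL(\omega_k)\subseteq\{1,\dots,J\}$. Moreover,
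\begin{equation}\label{eq:logw}
dq_k\ip{x_k}{u_i}=\beta_kt_i+dq_ka_{i,k}\|v_i\|^2+O(d^{-1/4})\qquad(i\le J).
\end{equation}
If $k$ is inactive, then so are all earlier indices and all $a_{i,k}$ vanish. The leaders then have total weight $O(J\phi(\beta_-))\le d^{-8}$. Whether or not $k$ is active, \eqref{eq:split} therefore gives
\begin{equation}\label{eq:rec}
x_{k+1}=(1+h_k\nu_k)x_k+h_k\sum_iw_{i,k}u_i+(\text{a vector of norm at most }2h_kd^{-3}).
\end{equation}
As $-e^{-cd}\le\nu_k\le1$, iterating \eqref{eq:rec} proves the first two parts of \eqref{eq:inv} at $k+1$, with a uniform constant. For $2\le i\le J$ we have $\theta_i\le1-d^{-1/10}$ and $\|v_i\|^2=\|v_1\|^2+O(\ell/d)$, so $a_{i,k}\|v_i\|^2\le a_k\|v_1\|^2$. Then \eqref{eq:logw} gives $w_{i,k}\le(1+d^{-1/5})\theta_iw_{1,k}$, which proves the third part. We record that $W_k\lesssim\ell^2w_{1,k}$ for $k<K$, and that $a_K\le2d^{-4/5}+h$.

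\paragraph{Reduction to a scalar recursion.}
Project \eqref{eq:rec} on $\omega$. By Lemma~\ref{lem:bulk}(b),
\[
\rho_{k+1}=\rho_k+h_k\big(\tau(ds_k\rho_k)+O(h+d^{-1}+W_k\ell/\sqrt d)\big).
\]
Here $\sum_{k<K}h_kW_k\lesssim\ell^2a_K$, and $(s,\rho)\mapsto\tau(ds\rho)$ is $O(1)$-Lipschitz. Gr\"onwall's inequality gives $|\rho_k-\rho(s_k)|\lesssim h+1/d$ for $k\le K$. So with $\delta=C(h+1/d)$,
\[
\beta(s_k-\delta)\le\beta_k\le\beta(s_k+\delta)\qquad(k<K).
\]
In particular, all active $k<K$ have $|s_k-s_\circ|\lesssim\ell^2(h+d^{-1/2})=o(\epsilon)$. Put $A_k=\Lambda\sum_{j<k}h_jw_{1,j}$. For these $k$, the exponent $dq_ka_k\|v_1\|^2$ thus lies between $(1-\epsilon)A_k$ and $(1+\epsilon)A_k$. Combining this with \eqref{eq:count}, \eqref{eq:logw} and $W_k\lesssim\ell^2w_{1,k}$, we obtain for active $k<K$
\begin{equation}\label{eq:sandwich}
(1-\epsilon)\min\{\chi_k,d^{-1/5}\}\le w_{1,k}\le(1+\epsilon)\,\phi(\beta(s_k+\delta))\,e^{(1+\epsilon)A_k},
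\end{equation}
where $\chi_k:=\phi(\beta(s_k-\delta))\,e^{(1-\epsilon)A_k}$ is nondecreasing in $k$.

\paragraph{The transition is not late.}
Let $k_0$ be the first index with $\phi(\beta(s_k-\delta))\ge d^{-2}$. By \eqref{eq:phi}, every $k\in[k_0,K)$ is active. Suppose that $k_0\le k_1<K$ and $\chi_{k_1}\le d^{-1/5}$. Put $y_k=e^{-(1-\epsilon)A_k}$ and $\tilde h_k=h_k\chi_k/\chi_{k+1}\le h_k$. For $k_0\le k<k_1$, convexity of the exponential and \eqref{eq:sandwich} give
\[
y_k-y_{k+1}\ge(1-\epsilon)(A_{k+1}-A_k)\,y_{k+1}\ge(1-\epsilon)^2\Lambda\,\tilde h_k\,\phi(\beta(s_{k+1}-\delta)).
\]
The time lost to discretization telescopes:
\[
\sum_{k_0\le k<k_1}(h_k-\tilde h_k)\le h\sum_{k_0\le k<k_1}\log\frac{\chi_{k+1}}{\chi_k}\le2h\ell.
\]
Lay intervals of lengths $\tilde h_k$ end to end, starting at $s_{k_0}-h-\delta$. The $k$th interval lies to the left of $s_{k+1}-\delta$. Since $\phi\circ\beta$ is nondecreasing, summing over $k$ gives
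\[
1\ge(1-\epsilon)^2\big[I(s_{k_1}-\delta-3h\ell)-I(s_{k_0}-h-\delta)\big].
\]
The subtracted term is at most $\Lambda d^{-2}$, by the choice of $k_0$. So \eqref{eq:convex} yields $s_{k_1}\le s^\dagger+C(h\ell+d^{-3/5})$. Every index $k<k_0$ obeys the same bound, because $I(s_k-\delta)\le\Lambda d^{-2}<1$.

It follows that each $k<K$ with $s_k$ beyond this bound is active and has $w_{1,k}\ge d^{-1/5}/2$. Within a further time $2d^{-3/5}+2h$, the coefficient $a_k$ exceeds $d^{-4/5}$. We conclude that
\begin{equation}\label{eq:late}
s_K\le s^\dagger+C(h\ell+d^{-3/5})<\bar s,\qquad\text{and hence}\qquad a_K>d^{-4/5}.
\end{equation}

\paragraph{The transition is not early.}
By the upper bound in \eqref{eq:sandwich}, for every $k<K$,
\[
e^{-(1+\epsilon)A_k}-e^{-(1+\epsilon)A_{k+1}}\le(1+\epsilon)^2\Lambda h_k\,\phi(\beta(s_k+\delta)).
\]
Summing gives $1-e^{-A_K}\le(1+\epsilon)^2I(s_K+\delta)$. Since $A_K\gtrsim da_K>d^{1/5}$, \eqref{eq:convex} and \eqref{eq:late} show that $|s_K-s^\dagger|\lesssim h\ell+d^{-3/5}$.

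\paragraph{After the transition.}
We have $d^{-4/5}<a_K\le2\ell^{-5}$ and $\|v_1\|^2\ge0.79$. By \eqref{eq:inv} and \eqref{eq:inner}, $\ip{x_K}{u_1-u_i}\ge a_Kd^{-1/10}/2$ for $2\le i\le J$. For $i>J$,
\[
\ip{x_K}{u_1-u_i}\ge\frac{c\log i}d+0.7a_K-C\ell^2a_K\sqrt{\frac{\log i}d}\ge\frac{a_K}2,
\]
by the AM--GM inequality and $\ell^4a_K=o(1)$. So the leaders other than $u_1$ have total weight at most $2Me^{-cd^{1/10}}$. Also \eqref{eq:inner} gives $\ip{x_K}{u_1}\ge\|x_K\|t_1+a_K/2$. As $K$ is active, the non-leaders have total weight at most $2e^{-cda_K}/\phi(\beta_-)\le e^{-cd^{1/5}}$. Hence $\sum_{i\ne1}w_i/w_1\le d^{-3}$ at time $K$.

While this inequality holds, $g_k=u_1+O(d^{-3})$. Since $\ip{u_1}{u_i}\le0.9$, all the positive margins $\ip{x_k}{u_1-u_i}$ then increase. As $q_k$ is nondecreasing, the inequality persists until time $T$. Therefore
\[
x_T=\rho_K\omega+e_K+(s_T-s_K)u_1+O(d^{-3})=x^\dagger+O(h\ell+d^{-3/5}).
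\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $\tilde\omega=y/\|y\|$, with $\tilde\omega=\omega$ if $y=0$. Put $\omega'=x'/\|x'\|$ and $\tilde t_i=\ip{\tilde\omega}{u_i}$.

\paragraph{Centers outside $\cL(\tilde\omega)$.}
For a unit vector $u$, the expectation $\E\psi(\ip{\omega'}u)$ is a function $\bar\psi$ of $\ip{\tilde\omega}u$. This function is nondecreasing. Indeed, let $\ip{\tilde\omega}u>\ip{\tilde\omega}{u'}$, and reflect in the hyperplane $(u-u')^\perp$. The difference $\psi(\ip{\omega'}u)-\psi(\ip{\omega'}{u'})$ changes sign under the reflection, and it is nonnegative on the side of $u$. On that side the density of $x'$ is at least its value at the reflected point.

The function $\bar\psi(\min\{t,t_\circ\})$ is thus a positive mixture of indicators $\mathbf 1\{t\ge s\}$ with $s\le t_\circ$. By \eqref{eq:count}, rotational invariance and \eqref{eq:mean},
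\[
\sum_{i\notin\cL(\tilde\omega)}\bar\psi(\tilde t_i)\le\sum_i\bar\psi(\min\{\tilde t_i,t_\circ\})\le2H\int\bar\psi f=2H\int\psi f\lesssim M\ell.
\]

\paragraph{Centers in $\cL(\tilde\omega)$.}
Let $\xi_\perp$ be the part of $\xi$ orthogonal to $\tilde\omega$, and let
\[
E=\big\{|\ip\xi{\tilde\omega}|\le\sqrt d/200,\ \ \sqrt d/2\le\|\xi_\perp\|\le2\sqrt d\big\}.
\]
Condition on values of $\ip\xi{\tilde\omega}$ and $\|\xi_\perp\|$ in $E$. Then $\omega'=\cos\vartheta\,\tilde\omega+\sin\vartheta\,v$, where $\vartheta\in[0,\pi]$ is fixed and $v$ is uniform on the unit sphere of $\tilde\omega^\perp$. Using $\E e^{\ip av}\le e^{\|a\|^2/(2(d-1))}$, we get for $\tilde t_i\ge t_\circ$
\begin{equation}\label{eq:mgf}
\frac1\kappa\log\E e^{\kappa\ip{\omega'}{u_i}}\le\tilde t_i\cos\vartheta+\frac{\kappa(1-\tilde t_i^2)\sin^2\vartheta}{2(d-1)}\le\tilde t_i-\frac{t_\circ}\ell(1-\cos\vartheta).
\end{equation}
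The second inequality uses $\sin^2\vartheta\le2(1-\cos\vartheta)$ and $\kappa(1-\tilde t_i^2)\le(d-1)(1-1/\ell)t_\circ$.

If $\|y\|\le\sigma/200$, then $|\cos\vartheta|\le0.02$. The middle expression in \eqref{eq:mgf} is at most $0.02+t_\circ/2\le t_\circ$, so each of the at most $2M$ leaders contributes at most $1$.

If $\|y\|>\sigma/200$, then $\sin\vartheta\gtrsim\sigma/\|y\|$, so $1-\cos\vartheta\gtrsim\sigma^2/\|y\|^2$. Since $\|y\|\le5$,
\[
\tilde t_i-\ip\omega{u_i}\le\|\tilde\omega-\omega\|\le\frac{2\|e\|}{\|y\|}\le\frac{10c_*\sigma^2}{\ell\|y\|^2}.
\]
For small $c_*$, \eqref{eq:mgf} now shows that leader $i$ contributes at most
$e^{-c_*d\sigma^2/\ell}e^{\kappa(\ip\omega{u_i}-t_\circ)}\le e^{-c_*d\sigma^2/\ell}\psi(\ip\omega{u_i})+1$.
Summing over the leaders completes the proof.\qed

\section{Proof of Lemma~\ref{lem:lag}}\label{app:lag}

Let $K<T$ be the last index with $r_K\le r_\star+\Delta$. Put $\omega_k=x_k/\|x_k\|$ and $\beta_k=dr_k\|x_k\|$. Let $W_k$ be the total weight of the leaders in $g(\beta_k\omega_k)$.

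\paragraph{Bounds on the noise.}
Unrolling the recursion writes $x_k$ as a sum of three terms. They are $\Pi_kx_0$, a drift of norm at most $r_k$, and a centered Gaussian vector with covariance $v_kI_d/d$, where
\[
v_k=\sum_{j<k}\sigma_j^2\prod_{j<l<k}c_l^2\le1-\Pi_k^2+\cE.
\]
Let $\zeta_j=2\sigma_j\ip{c_jx_j+b_jg_j}{\xi_j}/\sqrt d+\sigma_j^2(\|\xi_j\|^2/d-1)$. With probability $1-O(1/d)$, for all $k\le T$,
\begin{equation}\label{eq:noise}
\|x_k\|\le2.01,\qquad\Big|\sum_{j<k}\zeta_j\prod_{j<l<k}c_l^2\Big|\lesssim\frac\ell{\sqrt d}\le\frac\Delta\ell.
\end{equation}
The first bound is Gaussian concentration, and uses only $\|g_j\|\le1$. In the second, the terms linear in $\xi_j$ form a martingale with conditionally Gaussian increments. Its total variance is $O(v_k/d)$ up to the first failure of the first bound. The other terms contribute at most $v_k\max_j|\|\xi_j\|^2/d-1|$.

\paragraph{Consequences of a bounded potential.}
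Let $k\le K$. Suppose that \eqref{eq:noise} holds up to time $k$, and that $\Psi(x_j)\le Md^4$ for all $j\le k$. Then all heights in direction $\omega_j$ are at most $t_\circ+C\ell/d$. If $\beta_j<\beta_-$, this gives $W_j\le e^{C\ell}/Q(\beta_-)\le d^{-8}$. If $\beta_j\ge\beta_-$, the heights of the leaders are at most $\tau(\beta_j)+C\ell/\sqrt d$. In both cases, \eqref{eq:split} and Lemma~\ref{lem:bulk}(b) give $\ip{g_j}{\omega_j}\le\lambda^{-1}(\beta_j)+C\Delta/\ell$.

Put $R_j=\|x_j\|^2-1-r_j^2$. The function $\lambda^{-1}$ is increasing and $\frac1{d-3}$-Lipschitz, and $\lambda^{-1}(dr\sqrt{1+r^2})=r/\sqrt{1+r^2}+O(1/d)$. Hence $\ip{g_j}{x_j}\le r_j+C(R_j)_++C\Delta/\ell$. Expanding $\|x_{j+1}\|^2$ and using $r_{j+1}=c_jr_j+b_j$ gives
\[
R_{j+1}\le c_j^2R_j+Cb_j\big((R_j)_++\Delta/\ell\big)+\cE_j+\zeta_j.
\]
Unroll this inequality, and use \eqref{eq:noise}, $\sum_jb_j\le2$ and Gr\"onwall's inequality. We obtain
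\begin{equation}\label{eq:radius}
\|x_j\|^2\le1+r_j^2+C\Delta/\ell\qquad(j\le k),
\end{equation}
and the same for $j=k+1$ if \eqref{eq:noise} holds at that time.

Thus $\beta_k\le dr_k\sqrt{1+r_k^2}+Cd\Delta/\ell$. If $r_k\le r_\star-\Delta$, this is less than $\beta_-$. In any case $\beta_k\le\beta_\circ+Cd\Delta$, so $Q(\beta_k)\gtrsim1/\Delta$, and $e^{\beta_k(t_i-t_\circ)}\lesssim\psi(t_i)$ for every leader. Therefore
\begin{equation}\label{eq:W}
W_k\le d^{-8}\ \text{ if }r_k\le r_\star-\Delta,\qquad\text{and always}\quad W_k\lesssim\Delta\,\Psi(x_k)/M.
\end{equation}
Finally, \eqref{eq:split} lets us write
\begin{equation}\label{eq:stepform}
x_{k+1}=A_k\omega_k+e_k+\sigma_k\xi_k/\sqrt d,\qquad\|e_k\|\le b_k(W_k+2d^{-3}),
\end{equation}
where $A_k=c_k\|x_k\|+b_k(1-W_k)\tau(\beta_k)_+\in[0,4]$. Both $A_k$ and $e_k$ are determined by $\xi_0,\dots,\xi_{k-1}$.

\paragraph{The potential stays bounded until time $K$.}
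In case (i), define
\[
\pi_k=e^{-(r_\star-r_k)/\Delta}+d^{-3},\qquad V_k=\pi_k\Psi(x_k),\qquad\bar V=\frac{M\eta^2}{\Delta\ell^2}.
\]
Then $V_0\le M$. Since $N\ge1$, we have $\eta^2\ge\Delta\ell^{7/2}$, and so $d\eta^2\Delta\ge\ell^4$. Suppose that \eqref{eq:noise} and $V_j\le\bar V$ hold for all $j\le k$. Then $\Psi(x_j)\le Md^4$, and \eqref{eq:W} gives $W_k\lesssim\eta^2/\ell^2$. If $k<K$, then \eqref{eq:coef} yields
\[
\|e_k\|\lesssim\sigma_k^2/\ell^2,\qquad c_*d\sigma_k^2/\ell\ge(r_{k+1}-r_k)/\Delta\ge\log(\pi_{k+1}/\pi_k).
\]
Lemma~\ref{lem:step} provides an event $E_k$, of conditional probability at least $1-e^{-cd}$, such that
\[
\E[V_{k+1}\mathbf 1_{E_k}\mid\xi_0,\dots,\xi_{k-1}]\le V_k+CM\ell\,\pi_{k+1}.
\]
Consider $V_k+CM\ell\sum_{k<j\le K}\pi_j$. Set it to zero once \eqref{eq:noise} or some $E_j$ fails, and stop it when $V_k$ exceeds $\bar V$. The result is a nonnegative supermartingale with initial value $O(M\ell N)$. By the maximal inequality, it exceeds $\bar V$ with probability $O(N\Delta\ell^3/\eta^2)=O(\ell^{-1/2})$.

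In case (ii), $\sigma_k=0$, and every $k\le K$ has $r_k<r_\star-\Delta$ and $\Pi_k\ge\cos\vartheta_k\ge0.8$. By induction, \eqref{eq:W} and \eqref{eq:stepform} give $\|e_k\|\le3b_kd^{-3}$, $\|x_k\|\ge1/2$ and $\|\omega_k-\omega_0\|\lesssim d^{-3}$. The last bound implies $\Psi(x_k)\le2(\Psi(x_0)+2M)$, which closes the induction.

In both cases, with probability $1-O(\ell^{-1/2})$, we have $\Psi(x_k)\le Md^4$ for all $k\le K$, and $W_K\lesssim\ell^{-2}$.

\paragraph{The step across $r_\star+\Delta$.}
Let $r'=r_{K+1}$ and $\Delta'=r'-r_\star>\Delta$. If $r_K\le r_\star-\Delta$, then $\|e_K\|\le3d^{-3}$. Otherwise $b_K\le4\Delta'$. Either way, $\|e_K\|\lesssim\Delta'/\ell^2$.

Write $x_{K+1}-e_K=\rho\omega$ with $\rho\ge0$ and $\|\omega\|=1$, taking $\omega=\omega_K$ if $\sigma_K=0$. With probability $1-O(1/d)$ we have $\Psi(\omega)\le Md^5$. This is immediate if $\sigma_K=0$, and otherwise follows from Lemma~\ref{lem:step} with $e=0$ and Markov's inequality. The heights $t_i$ in direction $\omega$ are then at most $t_\circ+C\ell/d$.

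By \eqref{eq:radius}, $\beta:=dr_\star\rho$ is at most $\bar\beta:=dr_\star\sqrt{1+r'^2}+Cd\Delta'/\ell$. Note that $\bar\beta\ge\beta_\circ$. Lemma~\ref{lem:bulk} gives $Z(\beta)\le2Z(\bar\beta)\le2MQ(\beta_\circ)e^{\bar\beta t_\circ}$. With \eqref{eq:count}, this shows that $\sum_ie^{\beta t_i}\le e^{\bar\beta t_\star+C\ell}$. Therefore
\begin{equation}\label{eq:deficit}
\log\sum_ie^{dr_\star(\ip{x_{K+1}}{u_i}-r')}\le dr_\star\big(t_\star\sqrt{1+r'^2}-r'\big)+\frac{Cd\Delta'}\ell\le-\frac{d\Delta}8.
\end{equation}
The last step uses that $t_\star\sqrt{1+r^2}-r$ vanishes at $r_\star$ and has slope at most $-2/3$ on $[0,1]$.

\paragraph{The delay is never made up.}
Put $\gamma_{K+1}=r_\star$ and $\gamma_{k+1}=\gamma_k/c_k$ for $k>K$. By \eqref{eq:coef}, $\gamma_k\le r_k$, and
\[
\gamma_{k+1}\sigma_k^2\le r_{k+1}(1-c_k^2)+\cE_k\le b_k+\cE_k.
\]
Define $S_k=\sum_ie^{d\gamma_k(\ip{x_k}{u_i}-r_k)}$ and $G_k=\sqrt d\,\gamma_{k+1}\sigma_k\ip{\xi_k}{g_k}$. We have
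\[
\ip{x_{k+1}}{u_i}-r_{k+1}=c_k(\ip{x_k}{u_i}-r_k)-b_k(1-\ip{g_k}{u_i})+\sigma_k\ip{\xi_k}{u_i}/\sqrt d.
\]
So the conditional mean of the $i$th term of $S_{k+1}e^{-G_k}$ equals the $i$th term of $S_k$ times
\[
\exp\Big(-d\gamma_{k+1}b_k(1-\ip{g_k}{u_i})+\frac d2\gamma_{k+1}^2\sigma_k^2\|u_i-g_k\|^2\Big)\le e^{2d\cE_k}.
\]
Here we used $\frac12\|u_i-g_k\|^2\le1-\ip{g_k}{u_i}\le2$, which holds because $\|g_k\|\le1$. The martingale $\sum_kG_k$ has conditionally Gaussian increments of total variance at most $3d$. By Markov's inequality and \eqref{eq:deficit}, with conditional probability $1-O(1/d)$,
\[
\log S_T\le-\frac{d\Delta}8+2d\cE+\ell+\ell\sqrt d\le-\frac{d\Delta}{10}.
\]
Since $0<\gamma_T\le1$, every $i$ satisfies $\ip{x_T}{u_i}\le r_T-\Delta/10$.\qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

All $2^n\asymp\sqrt d$ codebooks are regular with probability $1-e^{-cd}$. Let $g_z,\Psi_z,\Phi_z$ refer to the codebook with label $z$. Write a point of $\R^{n+d}$ as $(U,\sqrt d\,x)$. All centers have the same norm, so at level $r$ the posterior probability of $z$ is proportional to
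\[
e^{rB\ip Uz}\cdot H_z^{-1}\sum_ie^{dr\ip x{u_{z,i}}}.
\]
The second factor lies between $e^{-dr\|x\|}$ and $e^{dr\|x\|}$. Hence, for $\|x\|\le3$, the $j$th label coordinate of $m_r$ is
\begin{equation}\label{eq:tanh}
B\tanh\big(r(BU_j+O(d))\big).
\end{equation}
The other coordinates of $m_r$ form the vector $\sqrt d\,\bar g$, where $\bar g$ is the posterior average of the vectors $g_{z'}(drx)$. In particular $\|\bar g\|\le1$. For $\|x\|\le3$ and any label $z$,
\begin{equation}\label{eq:decouple}
\|\bar g-g_z(drx)\|\le d^{-3}\qquad\text{if}\quad r\le d^{-5}\quad\text{or}\quad\min_jz_jU_j\ge\frac1{2d}.
\end{equation}
Indeed, each $g_{z'}$ is $1$-Lipschitz, and $g_{z'}(0)=O(d^{-8})$ by \eqref{eq:split}. So for $r\le d^{-5}$ all these vectors are $O(d^{-4})$. For $r>d^{-5}$, the second condition and \eqref{eq:tanh} leave posterior mass at most $ne^{-d}$ outside $z$.

\paragraph{Proof of part (a).}
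Consider any schedule of mesh at most $h\le\ell^{-6}$ with $0<r_0\le d^{-14}$, $r_T=1$ and $r_{k+1}\le(1+h)r_k$. The stated schedule qualifies with $h=30\ell/T$. Let $U_k$ be the label coordinates of $Y_k$, and let $z=\operatorname{sign}(U_0)$. With probability $1-O(n/d)$ we have $1/d\le|U_{0,j}|\le\ell$ for all $j$, and the other coordinates of $Y_0$ have norm at most $1.1\sqrt d$. The other coordinates of every $Y_k$ then have norm at most $2.1\sqrt d$.

By \eqref{eq:tanh} and induction, $y_k:=z_jU_{k,j}/\Pi_k$ is nondecreasing in $k$. So \eqref{eq:decouple} holds in every step. Lemma~\ref{lem:ddim} therefore applies to the last $d$ coordinates, rescaled as in \eqref{eq:rescale}, with codebook $z$. The label $z$ is independent of the codebooks and of the other coordinates of $Y_0$. Hence the hypotheses of the lemma again fail with probability $O(d^{-1/10})$.

It remains to control the label coordinates. With $\varsigma_k=Bs_k$, \eqref{eq:tanh} gives
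\[
y_{k+1}=y_k+(\varsigma_{k+1}-\varsigma_k)\tanh\big(\varsigma_ky_k(1+O(h+d^{-9}))\big).
\]
Let $\hat y(\varsigma)$ interpolate the points $(\varsigma_k,y_k)$ linearly, and let $y(\varsigma)$ solve $y'=\tanh(\varsigma y)$ with $y(0)=y_0$. The function $F(\varsigma,y)=\tanh(\varsigma y)/y$ lies in $[0,\varsigma]$ and is nonincreasing in $y>0$. For $\varsigma\le\ell$, both $\varsigma$ and $\hat y$ change by a factor $1+O(h\ell^2)$ within one step. Hence
\[
(\log y)'=F(\varsigma,y),\qquad(\log\hat y)'=F(\varsigma,\hat y)+O(h\ell^3+d^{-8}).
\]
The two logarithms differ by at most $d^{-4}$ at $\varsigma_0\le d^{-2}$. Monotonicity of $F$ and the bound $y(\ell)\le2\ell$ give $|\hat y(\ell)-y(\ell)|\lesssim h\ell^5+d^{-2}$.

While $\varsigma y\le1$ we have $(\log y)'\ge\varsigma/2$, and afterwards $y'\ge1/2$. So $y(\ell)\ge\ell/4$, and for $\varsigma\ge\ell$ the slope of $\hat y$ is $1-O(e^{-\ell^2/8})$. Since $\Pi_T\varsigma_T=B$,
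\[
z_jU_{T,j}=B+\Pi_T(y_T-\varsigma_T)=B+y(\ell)-\ell+O(h\ell^5+d^{-2}).
\]
Thus the whole vector $Y_T$ is within $O(\sqrt d\,h\ell+d^{-1/10})$ of a point that does not depend on the schedule. We conclude as in Step~4 of Section~\ref{sec:analysis}.

\paragraph{Proof of parts (b) and (c).}
Take $\Delta=\eta/(\sqrt T\ell^2)$ in (b), and $\Delta=1/(T\ell)$ in (c). Call a label \emph{slow} if its critical level satisfies condition (i), respectively (ii), of Lemma~\ref{lem:lag}. The critical levels are equally spaced at distance $O(\Delta)$. In (b), the average of $N$ over the labels is therefore $O(T\Delta)$. By \eqref{eq:delta} and Markov's inequality, all but an $O(\ell^{-1/2})$ fraction of the labels are slow. In (c), the fraction that is not slow is $O(T\Delta)=O(1/\ell)$. From now on $\Delta$ is fixed, and $T$ denotes the actual number of steps.

Write $Y_k=(U_k,\sqrt d\,x_k)$. If $r_0>d^{-5}$, put $k_0=0$ and $z=\operatorname{sign}(U_0)$. Otherwise let $k_0$ be the last index with $r_{k_0}\le d^{-5}$, and put $z=\operatorname{sign}(U_{k_0+1})$. Condition on $Y_0$, on all the noise in the label coordinates, and on the remaining noise of the steps before $k_0$. This determines $z$ and $x_{k_0}$, and leaves the later noise in the last $d$ coordinates standard Gaussian.

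All our samplers have $c_k^2+\sigma_k^2\ge1-2r_{k+1}^2$. So $x_{k_0}$ is within $d^{-5}$ of a vector $G\sim\cN(0,vI_d/d)$, where $1-2d^{-9}\le v\le1+\cE$. When $\|G\|\ge1/2$, this gives $\Psi_z(x_{k_0})\le2(\Psi_z(G)+2M)$. By \eqref{eq:mean} and a union bound over the labels, $x_{k_0}$ meets the initial conditions of Lemma~\ref{lem:lag} with probability $1-O(1/d)$.

Apply that lemma, from time $k_0$ and with codebook $z$, to an auxiliary process. This process follows the sampler until the drift $\bar g$ first differs from $g_z(dr_kx_k)$ by more than $d^{-3}$, and uses the drift $g_z$ from that step on. We claim that, outside an event of probability $O(1/d)$,
\begin{equation}\label{eq:claim}
\|U_T-r_TBz'\|_\infty\le d\ \text{ for a label }z'\quad\Longrightarrow\quad z'=z\text{ and the two processes coincide.}
\end{equation}
To see this, put $\zeta_k=z'_jU_{k,j}-r_kB$. The label coordinates of $m_r$ lie in $[-B,B]$, so $\zeta_{k+1}$ is at most $c_k\zeta_k$ plus the noise of step $k$. With probability $1-O(1/d)$ the accumulated noise is at most $\ell$ in absolute value, for all $j$ and all starting times $k$. Then $\zeta_T\le\zeta_k\prod_{l\ge k}c_l+\ell$. As $\prod_{l\ge k}c_l\ge r_k$ and $\zeta_T\ge-d$, we get $\zeta_k\ge-2d/r_k$. For $r_k>d^{-5}$ this means $z'_jU_{k,j}\ge d^7-2d^6\ge1$. So $z'=z$, and \eqref{eq:decouple} with the first bound of \eqref{eq:noise} proves \eqref{eq:claim}.

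Consequently, with probability $1-O(\ell^{-1/2})$, every slow label $z'$ satisfies
\begin{equation}\label{eq:final}
\|U_T-r_TBz'\|_\infty>d\qquad\text{or}\qquad\Phi_{z'}(x_T)\le r_T-\Delta/10.
\end{equation}
On the other hand, with probability $1-O(\ell^{-1/2})$, a sample $(U,\sqrt d\,x)$ from $p_r$ has a slow label $z'$ with
\begin{equation}\label{eq:true}
\|U-rBz'\|_\infty\le\ell\qquad\text{and}\qquad\Phi_{z'}(x)\ge r-\ell/\sqrt d.
\end{equation}
For $r=r_T$, two points that satisfy \eqref{eq:final} and \eqref{eq:true} are more than $\sqrt d\,\Delta/20$ apart. This proves (b) and (c).\qed

\paragraph{Proof of Corollary~\ref{cor}.}
The upper bound follows from part (a) and the inequality $\TV(\cN(x,\sigma^2I),\cN(y,\sigma^2I))\le\|x-y\|/(2\sigma)$. For a sampler that stops at level $\bar r$, the lower bound follows from part (b).

Now let $r_T=1$, and let $(U^+,\sqrt d\,x^+)$ be the re-noised output. It suffices to show that it satisfies \eqref{eq:true}, with $r=\bar r$ and a slow label, with probability $O(\ell^{-1/2})$. Outside an event of probability $O(1/d)$, the first part of \eqref{eq:true} forces $\|U_T-Bz'\|_\infty\le d$. Then $z'=\operatorname{sign}(U_T)$ is determined by $Y_T$, and \eqref{eq:final} gives $\Phi_{z'}(x_T)\le1-\Delta/10$. Condition on such a $Y_T$ with $\|x_T\|\le2.01$. With probability $1-O(1/d)$, the following two bounds hold.
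\begin{itemize}
\item The at most $2M$ leaders in the direction of $x_T$ satisfy $\ip{x^+}{u_{z',i}}\le\bar r(1-\Delta/10)+\ell/\sqrt d$.
\item By the last statement of Lemma~\ref{lem:step}, all other centers have height at most $t_\circ+C\ell/d$ in the direction of $x^+$. Also $\|x^+\|^2\le1+3.1\bar r^2$. Since $t_\circ^2\le1/5$ and $\bar r\ge3/4$, these centers satisfy $\ip{x^+}{u_{z',i}}\le0.99\,\bar r$.
\end{itemize}
Hence the second part of \eqref{eq:true} fails.\qed

\end{document}
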